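\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{On Games with a Unique, Completely Mixed Correlated Equilibrium under Cumulative Prospect Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under expected utility, a Nash equilibrium in which three or more players randomize is never the only correlated equilibrium of a game. We ask whether this remains true under cumulative prospect theory (CPT), with fixed reference points and smooth probability weighting functions. Let player $i$ have $d_i+1$ strategies. We show that a regular, completely mixed CPT Nash equilibrium can be isolated among the CPT correlated equilibria only if $\sum_i d_i$ is even and no $d_i$ exceeds half of this sum. Conversely, suppose the players share a weighting function for gains that overweights some probability. Then there is a game of every such size in which a regular, completely mixed equilibrium is the only CPT correlated equilibrium. With two strategies per player, this is possible exactly when the number of players is even. In particular, all the CPT correlated equilibria of a game can have exponentially large support. We also show that there is always one whose support is at most exponential in the number of players who distort probabilities, and linear in the number of the others.
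\end{abstract}

\section{Introduction}

A mediator who sends private recommendations to the players of a game can usually bring about outcomes that independent play cannot. These outcomes are the correlated equilibria of \citet{aumann1974}. Occasionally a game has just one of them, which is then a Nash equilibrium, and the mediator has nothing to offer. The theory of such games has been developed under expected utility theory (EUT). Here we study them under cumulative prospect theory (CPT) \citep{tversky1992}, in which players distort probabilities, typically by overweighting the small ones.

\citet{keskin2016} extended Nash and correlated equilibrium to CPT, and \citet{phade2019} studied the geometry of the set $C_{CPT}$ of CPT correlated equilibria. They proved that in a non-trivial game the CPT Nash equilibria lie on its boundary, as \citet{nau2004} had shown under EUT, and that it can be disconnected. They also classified the $2\times2$ games. In one of their classes, the competitive games, $C_{CPT}$ is a single point in the interior of the probability simplex.

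Under EUT it is known how far this last phenomenon extends. \citet{rudov2026} proved that:
\begin{equation*}
\text{\parbox{.85\linewidth}{if a game has a unique correlated equilibrium, then at most two players randomize in it.}}\tag{U}
\end{equation*}
Behind this is a count of constraints, which also shows that every game has a correlated equilibrium whose support is linear in the number of players \citep{germano2007}. Further, the games with a unique correlated equilibrium form an open set \citep{viossat2008}. Uniqueness of the \emph{Nash} equilibrium is much less restrictive. If player $i$ has $d_i+1$ strategies and no $d_i$ exceeds the sum of the others, then some game has a unique Nash equilibrium that is completely mixed \citep{kreps1981}.

A CPT game has the same number of incentive constraints as an EUT game, but they are not linear. This leads us to ask for which sizes of game the set $C_{CPT}$ can be a single interior point. We answer the question for regular equilibria, assuming fixed reference points, smooth weighting functions, and a common weighting function for gains that overweights some probability. The sizes are those that satisfy the inequality just mentioned and for which $\sum_i d_i$ is \emph{even} (section~\ref{sec:main}). So property (U) fails, and a parity condition takes its place. For instance, the sizes $2\times2\times3$, $3\times3\times3$ and $2\times2\times2\times2$ occur, while $2\times2\times2$ and $4\times4\times4$ do not. With two strategies per player, the same answer holds for all common smooth weighting functions other than those of EUT, and uniqueness is no longer an open property (section~\ref{sec:binary}). Finally, we show that the smallest support of a CPT correlated equilibrium can be exponentially large, but only in the number of players who distort probabilities (section~\ref{sec:support}).

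The proof of the parity condition applies the dual reduction of \citet{myerson1997} to the local utility functions of \citet{machina1982}. It ends with the fact that a skew-symmetric matrix of odd order is singular, which \citet{kaplansky1945} used for symmetric zero-sum games. The converse uses a weighted sum of incentive constraints, as do \citet{hart1989} and \citet{nau1990}. We arrange for the linear terms in this sum to cancel, so that the curvature of the weighting function can rule out exponentially many directions of correlation at once.

\section{Preliminaries and main result}\label{sec:main}

Consider a game with players $N=\{1,\dots,n\}$, $n\ge2$, strategy sets $S_i=\{0,1,\dots,d_i\}$, $d_i\ge1$, and payoff functions $h_i:S\to\R$, where $S=\prod_iS_i$. Put $S_{-i}=\prod_{j\ne i}S_j$. We write $\Delta(X)$ for the probability distributions on a finite set $X$. For a signed measure $q$ and a function $f$ on $X$, we write $q(f)=\sum_xq(x)f(x)$ and $\|q\|=\sum_x|q(x)|$. A profile of mixed strategies is identified with its product distribution.

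Player $i$ has a fixed \emph{reference point} $r_i$ and a continuous, strictly increasing \emph{value function} $v_i:\R\to\R$ with $v_i(r_i)=0$. She also has \emph{weighting functions} $w_i^+$ for gains and $w_i^-$ for losses, which are increasing homeomorphisms of $[0,1]$. If her belief is $q\in\Delta(S_{-i})$ and $x=v_i(h_i(a,\cdot))$, then the CPT value of her strategy $a$ is
\[
U_i(a,q)=\int_0^\infty w_i^+(q\{x>\tau\})\,d\tau-\int_0^\infty w_i^-(q\{x<-\tau\})\,d\tau .
\]
She is an \emph{EUT player} if both weighting functions are the identity. We call a weighting function \emph{smooth} if, on the open interval $(0,1)$, it is twice continuously differentiable with positive first derivative.

For $\mu\in\Delta(S)$, let $\mu_i$ be the marginal on $S_i$. If $\mu_i(a)>0$, let $q_{ia}=\mu(a,\cdot)/\mu_i(a)$ be the belief of player $i$ when she is told to play $a$.

\begin{definition}[\citealp{keskin2016}]
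The distribution $\mu$ is a \emph{CPT correlated equilibrium} if
\begin{equation}\label{eq:ce}
U_i(a,q_{ia})\ge U_i(b,q_{ia})\qquad\text{for all $i$ and all $a,b\in S_i$ with $\mu_i(a)>0$.}
\end{equation}
The set of these is $C_{CPT}$. The product distributions in $C_{CPT}$ are the \emph{CPT Nash equilibria}.
\end{definition}

Suppose the weighting functions are smooth, and let $\pi$ be a CPT Nash equilibrium that is \emph{completely mixed}, i.e.\ has full support. The function $U_i(a,\cdot)$ is a linear combination of finitely many terms $w_i^\pm(q(A))$, so it is continuously differentiable near $\pi_{-i}$. Hence there are \emph{local utilities} $u_i:S\to\R$, which we extend multilinearly to signed measures, such that
\begin{equation}\label{eq:local}
U_i(a,q)=U_i(a,\pi_{-i})+u_i(a,q)+o(\|q-\pi_{-i}\|),\qquad u_i(a,\pi_{-i})=0 .
\end{equation}
Note that $U_i(a,\pi_{-i})$ does not depend on $a$. Let $T_i$ be the space of signed measures of total mass zero on $S_i$. On $T=\bigoplus_iT_i$ define the bilinear form
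\[
J(y,x)=\sum_i\sum_{j\ne i}u_i(y_i,x_j,\pi_{-ij}).
\]

\begin{definition}
The equilibrium $\pi$ is \emph{regular} if $J$ is nondegenerate. Equivalently, the indifference equations $U_i(a,\sigma_{-i})=U_i(0,\sigma_{-i})$, for $i\in N$ and $1\le a\le d_i$, have a nonsingular Jacobian with respect to the mixed strategy profile $\sigma$ at $\sigma=\pi$.
\end{definition}

Under EUT this is the regularity of \citet{harsanyi1973}, and the following is known.

\begin{proposition}[{\citealp[Theorem~1 and Corollary~1]{rudov2026}}]\label{prop:eut}
Under EUT, a regular Nash equilibrium is an extreme point of the correlated equilibrium polytope iff at most two players randomize. Property (U) holds in every finite game.
\end{proposition}

Our main result describes what happens under CPT.

\begin{proposition}\label{prop:main}
Fix the reference points, value functions and smooth weighting functions.
\begin{enumerate}
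\item[(a)] If a regular, completely mixed CPT Nash equilibrium is an isolated point of $C_{CPT}$, then
\begin{equation}\label{eq:size}
\sum_{i\in N}d_i\ \text{ is even},\qquad\text{and}\qquad d_i\le\sum_{j\ne i}d_j\ \text{ for all }i .
\end{equation}
\item[(b)] Suppose that \eqref{eq:size} holds and that $w_i^+=w$ for all $i$, where $w(p)>p$ for some $p$. Then the payoffs can be chosen so that $C_{CPT}$ consists of a single point, which is a regular, completely mixed CPT Nash equilibrium.
\end{enumerate}
\end{proposition}

The inequalities in \eqref{eq:size} are familiar from EUT \citep{mckelvey1997,rudov2026}; what is new in part (a) is the parity. Part (b) applies, for example, to the function $w(p)=\exp\{-(-\ln p)^\gamma\}$ of \citet{prelec1998} for every $\gamma\in(0,1)$, however close $\gamma$ is to the EUT value $1$.

We need three lemmas, of which the first serves for part (a). A \emph{grouping} $\cP$ consists of a partition $\cP_i$ of each $S_i$ into \emph{blocks}. For $B\in\cP_i$, let $\pi_i^B=\pi_i(\cdot\mid B)$. We have $T=W(\cP)\oplus Z(\cP)$, where
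\begin{align*}
W(\cP)&=\{x\in T: x_i(B)=0\text{ for all $i$ and all }B\in\cP_i\},\\
Z(\cP)&=\{x\in T:\text{each $x_i$ is a linear combination of the }\pi_i^B,\ B\in\cP_i\}.
\end{align*}
Call $\cP$ \emph{neutral} if, for every $i$ and all blocks $B_j\in\cP_j$, $j\ne i$, the function $a\mapsto u_i(a,(\pi_j^{B_j})_{j\ne i})$ is constant on each block $B_i\in\cP_i$. We denote this constant by $\bar u_i(B_i,B_{-i})$. For a neutral grouping, $J(y,x)=0$ whenever $y\in W(\cP)$ and $x\in Z(\cP)$. The matrix of $J$ is then block triangular, so
\begin{equation}\label{eq:triangular}
\text{if $J$ is nondegenerate, so are its restrictions to $W(\cP)$ and to $Z(\cP)$.}
\end{equation}

\begin{lemma}\label{lem:reduce}
If $\pi$ is regular, there exist a neutral grouping $\cP$ with $\dim W(\cP)$ even, and a signed measure $\nu$ of total mass zero on $\prod_i\cP_i$, such that
\begin{equation}\label{eq:strict}
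\sum_{B_{-i}}\nu(B,B_{-i})\,[\bar u_i(B,B_{-i})-\bar u_i(B',B_{-i})]>0
\end{equation}
for all $i$ and all distinct $B,B'\in\cP_i$.
\end{lemma}

\begin{proof}
The grouping into singletons is neutral and has $W=\{0\}$. Among the neutral groupings with $\dim W$ even, let $\cP$ be one with the fewest blocks. Regard $\bar u$ as a game with strategy sets $\cP_i$, and put $\bar\pi_i(B)=\pi_i(B)$. Then $\bar u_i(\cdot,\bar\pi_{-i})=0$. The form $\bar J$ built from $(\bar u,\bar\pi)$ is isomorphic to the restriction of $J$ to $Z(\cP)$, so it is nondegenerate.

Suppose that no suitable $\nu$ exists. The left sides of \eqref{eq:strict} vanish at $\bar\pi$, so there is no solution of any total mass. By Gordan's theorem of the alternative, some nontrivial nonnegative combination of these left sides is identically zero. Let $L_i(B,B')\ge0$ be its coefficients, and define the diagonal of the matrix $L_i$ so that its rows sum to zero. Then $L_i$ is the generator of a Markov chain on $\cP_i$, and
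\begin{equation}\label{eq:dual}
\sum_i\bar u_i(\sigma_iL_i,\sigma_{-i})=0
\end{equation}
for all signed measures $\sigma_i$ on $\cP_i$, written as row vectors.

Put $\sigma_i=\bar\pi_i+\tau x_i$, where each $x_i$ has mass zero, and write $xL=(x_iL_i)_i$. The coefficient of $\tau$ in \eqref{eq:dual} is $\bar J(\bar\pi L,x)$. It vanishes for all $x$, so $\bar\pi_iL_i=0$ for all $i$. The coefficient of $\tau^2$ now gives
\begin{equation}\label{eq:alt}
\bar J(xL,x)=0\quad\text{for all }x .
\end{equation}

Since $L_i$ has a stationary distribution of full support, $\cP_i$ splits into closed communicating classes. The unique stationary distribution on a class $K$ is $\bar\pi_i(\cdot\mid K)$. In \eqref{eq:dual}, let $\sigma_j$ be such a distribution for each $j\ne i$, and let $\sigma_i$ be arbitrary. We get $L_i\bar u_i(\cdot,\sigma_{-i})=0$, so $\bar u_i(\cdot,\sigma_{-i})$ is constant on each class. Thus the classes form a neutral grouping $\cK$ of the game $\bar u$, and $\bar J$ is nondegenerate on $W(\cK)$ by \eqref{eq:triangular}.

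The map $y\mapsto yL$ sends $W(\cK)$ into itself, and it is injective there because each class has only one stationary distribution. So $(y,x)\mapsto\bar J(yL,x)$ is a nondegenerate form on $W(\cK)$. It is alternating by \eqref{eq:alt}, and hence $\dim W(\cK)$ is even.

Now merge the blocks of $\cP$ that lie in the same class. This gives a neutral grouping whose space $W$ has the even dimension $\dim W(\cP)+\dim W(\cK)$. It has fewer blocks than $\cP$, because some $L_i$ is nonzero. This contradicts the choice of $\cP$.
\end{proof}

The other two lemmas serve for part (b), whose hypotheses we assume in them.

\begin{lemma}\label{lem:tangent}
There exist $t\in(0,1)$ and $c,C>0$ such that, for all $P$ near $t$ and all $Q\in[0,1]$,
\[
c\,(Q-P)^2\le w(P)+w'(P)(Q-P)-w(Q)\le C\,(Q-P)^2 .
\]
\end{lemma}

\begin{proof}
Since $w(p)>p$ for some $p$, the maximizers of $w(Q)-\lambda Q$ lie in $(0,1)$ when $\lambda$ is near $1$. The maximum is a convex function of $\lambda$, and wherever it is differentiable the maximizer is unique. By Sard's theorem, almost every $\lambda$ is a regular value of $w'$. So we can choose $\lambda$ for which there is a unique maximizer $t\in(0,1)$, with $w'(t)=\lambda$ and $w''(t)<0$. Divide the middle expression by $(Q-P)^2$, and give the quotient the value $-w''(P)/2$ when $Q=P$. It is continuous on $(0,1)\times[0,1]$ and positive on $\{t\}\times[0,1]$. The claim follows by compactness.
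\end{proof}

We think of players $2,\dots,n$ as entrants, for whom strategy $0$ means staying out. An \emph{entry} is a pair $\alpha=(i,a)$ with $i\ge2$ and $a\ge1$. Let $\cA$ be the set of entries, and let $\one_\alpha$ be the indicator of $\{s_i=a\}$. We write $s=(s_1,z)$ with $z\in S_{-1}$. Let $\zero\in S_{-1}$ be the profile with no entry, and $e_\alpha$ the profile whose only entry is $\alpha$.

In the game we construct, entries will be rare. Any correlation then moves the belief of a player who is told to enter much further than the belief of one who is told to stay out. By Lemma~\ref{lem:tangent}, such a move lowers the value of entering to second order.

List the $d=\sum_id_i$ pairs $(i,a)$ with $i\in N$ and $a\ge1$, player by player, and match the $k$-th with the $(k+d/2)$-th for $1\le k\le d/2$. By \eqref{eq:size}, matched pairs belong to different players. For $1\le l\le d_1$, let $\alpha_l$ be the entry matched with $(1,l)$. Define subsets of $S_{-1}$, and a $d_1\times|\cA|$ matrix, by
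\[
E_1=\{z:z\ne\zero\},\qquad E_l=E_1\setminus\{e_{\alpha_l}\}\quad(2\le l\le d_1),\qquad M_{l\alpha}=\one_{E_l}(e_\alpha).
\]
Take $t$ from Lemma~\ref{lem:tangent}. Since $w$ is strictly increasing and $w'(t)>0$, there are $c_0,C_0>0$ with $c_0\le(w(Q)-w(t))/(Q-t)\le C_0$ for all $Q\ne t$. Fix $\epsilon\in(0,1)$ and numbers $\kappa_l$ such that
\begin{equation}\label{eq:eps}
(1-\epsilon)c_0>\frac{\epsilon\,C_0|\cA|}{1-t},\qquad 1=\kappa_1>\kappa_2>\dots>\kappa_{d_1}>1-\epsilon .
\end{equation}
For small $\theta\ge0$, let $\pi^\theta$ be the product distribution in which player $1$ plays strategy $1$ with probability $t$, and every other nonzero strategy of every player has probability $\theta$. Put
\[
f_l^\theta=\one_{E_l}-\pi^\theta(E_l),\qquad
\zeta_l^\theta=\kappa_l\big[\pi_1^\theta(0)\one_{\{s_1=l\}}-\pi_1^\theta(l)\one_{\{s_1=0\}}\big],\qquad
F^\theta=\sum_{l=1}^{d_1}\zeta_l^\theta f_l^\theta .
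\]
Here and below, a function of some of the coordinates is also regarded as a function on $S$.

\begin{lemma}\label{lem:shares}
For each entry $\alpha=(i,a)$ there is a function $g_\alpha^\theta:S_{-i}\to\R$, continuous in $\theta$, such that:
\begin{enumerate}
\item[(i)] $\sum_\alpha(\one_\alpha-\theta)\,g_\alpha^\theta=F^\theta$, and $\pi^\theta(g_\alpha^\theta)=0$ for every $\alpha$.
\item[(ii)] $g_\alpha^0(s_1,\zero)=\sum_lM_{l\alpha}\zeta_l^0(s_1)$. The function $g_\alpha^0$ is injective on $S_{-i}$, with maximum $1-t$ at $(1,\zero)$ and minimum $-t$ at $(0,\zero)$.
\item[(iii)] If $H_{\alpha\beta}=\sum_{s_1}\pi_1^0(s_1)g_\alpha^0(s_1,e_\beta)$, then the matrix $\begin{pmatrix}0&M\\M^{\top}&H\end{pmatrix}$ is nonsingular.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\theta=0$. We have $F^0(\cdot,\zero)=0$, and for $z\ne\zero$,
\[
F^0(0,z)=-t,\qquad F^0(l,z)=\kappa_l(1-t)\one_{E_l}(z)\quad(l\ge1).
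\]
The identity in (i) says that at each $s$ the amount $F^0(s)$ is divided among the entries played at $s$, with $\alpha$ receiving $g^0_\alpha(s)$. Each value of each $g^0_\alpha$ occurs in exactly one of these divisions. Let $\mathcal G$ be the affine space of solutions.

The profiles with a single entry force $g_\alpha^0(s_1,\zero)=F^0(s_1,e_\alpha)$, which is the formula in (ii). For a given $\alpha$, these forced values are $-t$ and the numbers $\kappa_l(1-t)$, except that at most one of those with $l\ge2$ is replaced by $0$. So they are distinct. Equal division puts all the other values strictly between $-t$ and $1-t$. Hence the statement about the maximum and minimum holds on a nonempty open subset of $\mathcal G$. Any unforced value of $g_\alpha^0$ can be varied without changing the other values of $g_\alpha^0$, so injectivity fails only on finitely many hyperplanes of $\mathcal G$.

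The determinant in (iii) is a polynomial on $\mathcal G$. To get (ii) and (iii) together, it is therefore enough to find one point of $\mathcal G$ where it is nonzero. Under equal division $H=0$. For each matched pair $\{\alpha,\beta\}$ of entries, transfer one unit from $\beta$ to $\alpha$ at the profiles where exactly these two entries are played. Then $H_{\alpha\beta}=1$ and $H_{\beta\alpha}=-1$ for these pairs, and $H$ vanishes elsewhere. Suppose that $Mx=0$ and $M^\top y+Hx=0$. Row $\alpha_1$ of the second system gives $\sum_ky_k=0$, and row $\alpha_l$ gives $\sum_{k\ne l}y_k=0$ for $l\ge2$. Thus $y=0$. The remaining rows show that $x$ vanishes outside $\{\alpha_1,\dots,\alpha_{d_1}\}$, and then $Mx=0$ gives $x=0$. This completes the choice of $g^0$.

For general $\theta$, put $G=F^\theta-\sum_\alpha(\one_\alpha-\theta)g_\alpha^0$. It is continuous in $\theta$ and vanishes at $\theta=0$. Let $G_i(s_1,\dots,s_i)$ be the $\pi^\theta$-average of $G$ over $s_{i+1},\dots,s_n$. Then $G_n=G$, $G_1=0$, and for $i\ge2$,
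\[
G_i-G_{i-1}=\sum_{a\ge1}(\one_{(i,a)}-\theta)\,\big[G_i(s_1,\dots,s_{i-1},a)-G_i(s_1,\dots,s_{i-1},0)\big].
\]
Let $g_{ia}^\theta$ be $g_{ia}^0$ plus the expression in square brackets. The identity in (i) follows. Averaging it over $s_{-i}$ gives $\sum_{a\ge1}(\one_{\{s_i=a\}}-\theta)\,\pi^\theta(g_{ia}^\theta)=0$ for every $s_i$, because each $\zeta_l^\theta$ has mean zero. Comparing $s_i=a$ with $s_i=0$, we get $\pi^\theta(g_{ia}^\theta)=0$.
\end{proof}

\begin{remark}\label{rem:scale}
For a real function $x$ on $S_{-i}$, put
\[
V_w(x,q)=\min x+\int_{\min x}^{\max x}w(q\{x>\tau\})\,d\tau .
\]
This functional commutes with increasing affine transformations of $x$, and it is the CPT value when $x\ge0$. Given any $x_i:S\to\R$, we may take $h_i=v_i^{-1}(\lambda(x_i-\min_Sx_i))$ with $\lambda>0$ small. Then $U_i(a,q)$ equals $V_w(x_i(a,\cdot),q)$, up to an increasing affine transformation that affects neither $C_{CPT}$ nor regularity. So we may specify a game by the functions $x_i$ and compute with $V_w$. For nested sets $A_k$ and numbers $b_k\ge0$,
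\[
V_w\Big(b+\sum_kb_k\one_{A_k},\,q\Big)=b+\sum_kb_k\,w(q(A_k)).
\]
\end{remark}

\begin{proof}[Proof of proposition~\ref{prop:main}(a)]
The form $J$ vanishes on $T_i\times T_i$. Since it is nondegenerate, it embeds $T_i$ in the dual of $\bigoplus_{j\ne i}T_j$. This gives the inequalities in \eqref{eq:size}.

Suppose that $\dim T=\sum_id_i$ is odd. Take $\cP$ and $\nu$ from Lemma~\ref{lem:reduce}, and write $W=W(\cP)$. Then $Z(\cP)$ has odd dimension, so some player has at least two blocks, and $\nu\ne0$ by \eqref{eq:strict}. For small $\tau\in\R$ and $x\in W$, define $\mu^{\tau,x}\in\Delta(S)$ as follows. Draw a profile of blocks from $\bar\pi+\tau\nu$. Then, independently for each $i$, draw a strategy from $\pi_i+x_i$ conditioned on the block of player $i$. The belief of player $i$ depends only on the block $B$ of her recommendation, and we denote it by $q_{iB}(\tau,x)$.

Define a continuously differentiable map $\Phi$, with values in the dual of $W$, by
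\[
\Phi(\tau,x)(y)=\sum_i\sum_{B\in\cP_i}\sum_{a\in B}y_i(a)\,U_i(a,q_{iB}(\tau,x)).
\]
It vanishes iff every player is indifferent among the strategies in the block of her recommendation. In particular $\Phi(0,0)=0$. Since $\mu^{0,x}$ is the product of the $\pi_i+x_i$, the derivative $\partial_x\Phi(0,0)$ is the restriction of $J$ to $W$, which is invertible by \eqref{eq:triangular}. Since $q_{iB}(\tau,0)$ is a mixture of products of the $\pi_j^{B_j}$, neutrality gives $\partial_\tau\Phi(0,0)=0$. By the implicit function theorem, there is $x(\tau)=o(\tau)$ with $\Phi(\tau,x(\tau))=0$.

Now let $a\in B$ and $b\in B'\ne B$, and put $q=q_{iB}(\tau,x(\tau))$. By \eqref{eq:local},
\[
U_i(a,q)-U_i(b,q)=\frac{\tau}{\pi_i(B)}\sum_{B_{-i}}\nu(B,B_{-i})\,[\bar u_i(B,B_{-i})-\bar u_i(B',B_{-i})]+o(\tau).
\]
This is positive for small $\tau>0$, so $\mu^{\tau,x(\tau)}\in C_{CPT}$. These distributions tend to $\pi$, and they differ from $\pi$ because $\nu\ne0$. Hence $\pi$ is not isolated.
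\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:main}(b)]
We define a game $\Gamma^\theta$ for small $\theta>0$, and mostly omit the superscript $\theta$. All constants, including those in $O(\cdot)$, are independent of $\theta$.

\medskip\noindent\emph{Step 1 (the game).} Strategy $0$ of every player has the constant payoff $0$. Strategy $l\ge1$ of player $1$ has payoff $1-\one_{E_l}-w(1-\pi(E_l))$, so that
\begin{equation}\label{eq:U1}
U_1(l,q)=w(1-q(E_l))-w(1-\pi(E_l)).
\end{equation}
For an entry $\alpha=(i,a)$, list $S_{-i}$ as $\omega_1,\dots,\omega_m$ in decreasing order of $g_\alpha^0$. For $1\le k<m$ put
\[
A_k=\{\omega_1,\dots,\omega_k\},\qquad P_k=\pi_{-i}(A_k),\qquad\gamma_k=g_\alpha(\omega_k)-g_\alpha(\omega_{k+1}).
\]
By Lemma~\ref{lem:shares}(ii), as $\theta\to0$ each $\gamma_k$ has a positive limit and each $P_k$ tends to $t$. Give strategy $a$ of player $i$ the payoff $\sum_k\gamma_k(\one_{A_k}-w(P_k))/w'(P_k)$, so that
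\begin{equation}\label{eq:Ui}
U_i(a,q)=\sum_k\gamma_k\,\frac{w(q(A_k))-w(P_k)}{w'(P_k)} .
\end{equation}
All strategies have value $0$ against $\pi$. Thus $\pi$ is a completely mixed CPT Nash equilibrium.

Since $\pi(g_\alpha)=0$, we have $q(g_\alpha)=\sum_k\gamma_k(q(A_k)-P_k)$. The numbers $q(A_k)-P_k$ are linear coordinates for $q-\pi_{-i}$. So Lemma~\ref{lem:tangent} gives $c_1,C_1>0$ such that
\begin{equation}\label{eq:gap}
c_1\|q-\pi_{-i}\|^2\le q(g_{ia})-U_i(a,q)\le C_1\|q-\pi_{-i}\|^2
\end{equation}
for every entry $(i,a)$ and every $q\in\Delta(S_{-i})$.

\medskip\noindent\emph{Step 2 (adding the incentive constraints).} Let $\mu\in C_{CPT}$. If $\mu_i(b)=0$, set $q_{ib}=\pi_{-i}$, so that the inequalities \eqref{eq:ce} hold for every recommendation. By \eqref{eq:U1}, player $1$'s comparisons of $l$ with $0$ give
\begin{equation}\label{eq:one}
\mu(\one_{\{s_1=l\}}f_l)\le0\le\mu(\one_{\{s_1=0\}}f_l).
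\end{equation}
Hence $\mu(F)\le-\sum_l\kappa_l\pi_1(l)\,\mu(\one_{\{s_1=0\}}f_l)$. On the other hand, with $g_{i0}:=0$, Lemma~\ref{lem:shares}(i) gives
\[
\mu(F)=\sum_{i\ge2}\sum_{b\in S_i}\mu_i(b)\Big[q_{ib}(g_{ib})-\theta\sum_{a\ge1}q_{ib}(g_{ia})\Big].
\]
For $b\ge1$, by \eqref{eq:gap}, the expression in square brackets is at least
\[
U_i(b,q_{ib})-\sum_{a\in S_i}\pi_i(a)U_i(a,q_{ib})+(c_1-\theta d_iC_1)\|q_{ib}-\pi_{-i}\|^2 .
\]
By \eqref{eq:ce}, this is at least $\frac{c_1}{2}\|q_{ib}-\pi_{-i}\|^2$ for small $\theta$. Combining the two estimates of $\mu(F)$, we get
\begin{equation}\label{eq:master}
\sum_l\kappa_l\pi_1(l)\,\mu(\one_{\{s_1=0\}}f_l)+\frac{c_1}{2}\sum_{(i,a)\in\cA}\mu_i(a)\|q_{ia}-\pi_{-i}\|^2\le\theta\sum_{(i,a)\in\cA}q_{i0}(g_{ia}).
\end{equation}
Every term on the left is nonnegative. Let $\rho=\max_{i\ge2}\|q_{i0}-\pi_{-i}\|$. Since $U_i(a,q_{i0})\le0$, inequality \eqref{eq:gap} shows that each term of the sum on the right is at most $C_1\rho^2$. That sum is nonnegative, so each of its terms is $O(\rho^2)$ in absolute value. Using also $\mu_i(a)\le1$ and $\pi_1(l)\ge\theta$, we obtain, for every entry $(i,a)$ and every $l$,
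\begin{equation}\label{eq:three}
\|\mu(a,\cdot)-\mu_i(a)\pi_{-i}\|=O(\sqrt\theta\,\rho),\quad
\mu(\one_{\{s_1=0\}}f_l)=O(\rho^2),\quad
\mu(\one_{\{s_i=0\}}g_{ia})=O(\rho^2).
\end{equation}

Suppose now that, along a sequence $\theta\to0$, the game $\Gamma^\theta$ has a CPT correlated equilibrium $\mu\ne\pi$. Put $\delta=\|\mu-\pi\|$. Passing to a subsequence, we may assume that $\mu\to\mu^0$ and $(\mu-\pi)/\delta\to\eta$, where $\|\eta\|=1$. The next two steps derive a contradiction.

\medskip\noindent\emph{Step 3 ($\mu^0=\pi^0$).} For an entry $(i,a)$, inequality \eqref{eq:one} with $l=1$ gives
\[
\mu\{s_1=1,s_i=a\}\le\pi(E_1)\to0 .
\]
By the first estimate in \eqref{eq:three}, the left side is $t\mu_i(a)+o(1)$. So $\mu_i(a)\to0$. Thus $\mu^0$ is concentrated on $\{z=\zero\}$, and $q_{i0}$ tends to its marginal on $S_{-i}$. Write
\[
p=\mu_1^0,\qquad \xi=1-p(0)-t,\qquad p_*=\sum_{l\ge2}p(l).
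\]
The sum $\sum_\alpha g_\alpha^0(s_1,\zero)$ equals $-t|\cA|$ for $s_1=0$, equals $(1-t)|\cA|$ for $s_1=1$, and is at most $(1-t)(|\cA|-1)$ for $s_1\ge2$. Since the sum on the right of \eqref{eq:master} is nonnegative, we get in the limit
\begin{equation}\label{eq:xi}
0\le(1-t)\,p_*\le|\cA|\,\xi .
\end{equation}

Next consider the entry $\alpha_1=(i,a)$, for which $g_{\alpha_1}^0(l,\zero)=\kappa_l(1-t)$ for all $l\ge1$. By \eqref{eq:Ui}, the inequality $U_i(a,q_{i0})\le0$ becomes in the limit
\[
\sum_k\gamma_k^0\,[w(\mu^0(A_k))-w(t)]\le0,\qquad\text{where }\sum_k\gamma_k^0=1 .
\]
The sets $A_k$ that contain $(d_1,\zero)$ have mass $t+\xi$, and their coefficients $\gamma_k^0$ add up to $\kappa_{d_1}(1-t)+t\ge1-\epsilon$. The other sets have mass at least $p(1)=t+\xi-p_*\ge t-p_*$. Hence $(1-\epsilon)c_0\xi\le\epsilon C_0p_*$. Together with \eqref{eq:eps} and \eqref{eq:xi}, this forces $\xi=p_*=0$, i.e.\ $\mu^0=\pi^0$.

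\medskip\noindent\emph{Step 4 ($\eta=0$).} By Step 3, $\delta\to0$ and $\mu_i(0)\to1$ for $i\ge2$, so $\rho=O(\delta)$. The three expressions estimated in \eqref{eq:three} are therefore $o(\delta)$. They are linear in $\mu$ and vanish at $\pi$. Dividing by $\delta$ and passing to the limit, we get
\[
\eta(a,\cdot)=x_{ia}\,\pi^0_{-i},\qquad\eta(\one_{\{s_1=0\}}\one_{E_l})=0,\qquad\eta(\one_{\{s_i=0\}}g_{ia}^0)=0,
\]
where $x_{ia}=\eta\{s_i=a\}$. The first equation says that $\eta$ vanishes at the profiles with two or more entries, and that $\eta(s_1,e_\alpha)=x_\alpha\pi_1^0(s_1)$. The second then reads $Mx=0$. Put $\eta_0=\eta(\cdot,\zero)$ and $y_l=\eta_0(\zeta_l^0)$. When $\alpha$ and $\beta$ belong to the same player we have $H_{\alpha\beta}=\pi^0(g_\alpha^0)=0$, so the third equation reads $M^\top y+Hx=0$.

By Lemma~\ref{lem:shares}(iii), $x=0$ and $y=0$. So $\eta_0$ has total mass zero, $\eta_0(l)=0$ for $l\ge2$, and $(1-t)\eta_0(1)=t\eta_0(0)$. Thus $\eta_0=0$ and $\eta=0$, which contradicts $\|\eta\|=1$. We conclude that $C_{CPT}=\{\pi\}$ for all small $\theta>0$.

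\medskip\noindent\emph{Step 5 (regularity).} The computation just made for $\eta_0$ shows that $y_l=\sigma_1(\zeta_l^0)$ and $x_{ia}=\sigma_i(a)$ are affine coordinates on the mixed strategy profiles $\sigma$. Consider the Jacobian of \eqref{eq:U1} and \eqref{eq:Ui} at $\pi$ in these coordinates. Its row $l$ is a nonzero multiple of the gradient of $\sigma(E_l)$, and its row $\alpha$ is the gradient of $\sigma(g_\alpha)$. As $\theta\to0$, the matrix of these gradients tends to the matrix in Lemma~\ref{lem:shares}(iii). Hence $\pi$ is regular for small $\theta$.
\end{proof}

\begin{remark}\label{rem:variants}
The weighting function of player $1$ entered the proof only through \eqref{eq:one} and the nonzero multiples in Step 5. So she may have any smooth weighting function, and in particular she may be an EUT player. Also, write $\tilde w(p)=1-w(1-p)$. For $x\le0$, the CPT value of $x$ is $V_{\tilde w^-}(x,q)$. By placing the payoffs in the losses, we see that part (b) also holds if the players share $w^-$ and $w^-(p)<p$ for some $p$. In particular it holds whenever they share a smooth function $w^+=w^-$ other than the identity.
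\end{remark}

\section{$2\times\dots\times2$ games}\label{sec:binary}

When every player has two strategies, condition \eqref{eq:size} says only that $n$ is even. In this case we can also drop the assumption that some probability is overweighted.

\begin{proposition}\label{prop:binary}
Let $n\ge2$ players share smooth weighting functions $w^+$ and $w^-$, not both the identity. There is a $2\times\dots\times2$ game whose only CPT correlated equilibrium is a regular, completely mixed CPT Nash equilibrium iff $n$ is even.
\end{proposition}

\begin{proof}
Necessity is Proposition~\ref{prop:main}(a). Let $n$ be even. By Remarks~\ref{rem:scale} and~\ref{rem:variants}, we may suppose that payoffs are evaluated by $V_w$, where $w$ is $w^+$ or $\tilde w^-$ and is not the identity. If $w(p)>p$ for some $p$, the construction above applies. Otherwise $\tilde w(p)>p$ for some $p$. In that case construct the payoffs of players $2,\dots,n$ for the function $\tilde w$, and those of player $1$ for $w$. If player $i\ge2$ was assigned the payoff $x$ for strategy $1$, give her instead $0$ for strategy $1$ and $-x$ for strategy $0$. Since $V_w(-x,q)=-V_{\tilde w}(x,q)$, the difference between the values of her two strategies is as in the construction. Both $C_{CPT}$ and regularity depend only on these differences.
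\end{proof}

Thus, among populations with common smooth weighting functions, property (U) holds for all games only under EUT. The next example shows that the openness theorem of \citet{viossat2008} fails as well.

\begin{example}\label{ex:island}
Let $n\ge4$ be even, and take the $2\times\dots\times2$ game $\Gamma^\theta$ from the proof of Proposition~\ref{prop:main}(b), with $\theta$ small and fixed. Put $\chi_i=\one_{\{s_i=1\}}-\pi_i(1)$. For $i\ge2$, let $i^+$ be the successor of $i$ in the cyclic order on $\{2,\dots,n\}$. In Step 1, replace $g_{i1}$ by $g_{i1}+\lambda\chi_{i^+}$. For small $\lambda$ the payoffs change only slightly, and $\pi$ remains a regular CPT Nash equilibrium.

Suppose that \eqref{eq:strict} has no solution for the grouping into singletons. As in the proof of Lemma~\ref{lem:reduce}, we get generators $L_i$, not all zero, that satisfy \eqref{eq:dual} and $\pi_iL_i=0$. Such a generator on two states has the form $L_iu=-b_i\,[u(1)-u(0)]\,\chi_i$ for some $b_i\ge0$. So \eqref{eq:dual} is a linear dependence among the $n$ functions
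\[
\chi_1f_1,\qquad \chi_i\,(g_{i1}+\lambda\chi_{i^+})\quad(2\le i\le n).
\]
Since $n\ge4$, the functions $\chi_1f_1$ and $\chi_i\chi_{i^+}$ are nonzero and mutually orthogonal under $\pi$. The Gram determinant of the displayed functions is therefore a nonzero polynomial in $\lambda$. Hence, for all small $\lambda\ne0$, there is no such dependence, and \eqref{eq:strict} has a solution $\nu$ of mass zero. For small $\tau>0$, the distribution $\pi+\tau\nu$ satisfies \eqref{eq:ce} strictly whenever $a\ne b$. So an arbitrarily small change of the payoffs turns $C_{CPT}$ from a point into a set with nonempty interior in $\Delta(S)$.
\end{example}

\section{Supports of CPT correlated equilibria}\label{sec:support}

Under EUT with $n\ge3$, the correlated equilibrium polytope always meets the boundary of $\Delta(S)$. Otherwise it would contain a completely mixed Nash equilibrium, at which all the incentive constraints are tight. By Proposition~\ref{prop:eut} it would contain a second point. The ray from the first point through the second would then stay in the polytope until it reached the boundary. Under CPT this fails, and the failure survives perturbation of the payoffs.

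\begin{proposition}\label{prop:open}
Under the hypotheses of Proposition~\ref{prop:main}(b), there is a nonempty open set of payoffs for which every CPT correlated equilibrium has full support.
\end{proposition}

\begin{proof}
The function $\mu_i(a)[U_i(a,q_{ia})-U_i(b,q_{ia})]$, taken to be $0$ when $\mu_i(a)=0$, is jointly continuous in $\mu$ and the payoffs. So $C_{CPT}$ has a closed graph as a function of the payoffs. Since $\Delta(S)$ is compact, all the CPT correlated equilibria of games near $\Gamma^\theta$ are near $\pi^\theta$.
\end{proof}

For the games in Example~\ref{ex:island}, then, $C_{CPT}$ is full-dimensional and yet does not touch the boundary of the simplex. Each of its points uses all $2^n$ strategy profiles, whereas under EUT some correlated equilibrium uses at most $2n+1$. We now show that such growth needs many players who distort probabilities. No smoothness is required here. The case $K=\emptyset$ is the bound of \citet{germano2007}.

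\begin{proposition}\label{prop:sparse}
Let $K\subset N$, and suppose that every player outside $K$ is an EUT player. Then there is a CPT correlated equilibrium whose support has size at most
\[
\prod_{i\in K}(d_i+1)\cdot\Big(1+\sum_{i\in K}d_i+\sum_{j\notin K}d_j(d_j+1)\Big).
\]
\end{proposition}

\begin{proof}
Let $X=\prod_{i\in K}\Delta(S_i)$, which has dimension $m=\sum_{i\in K}d_i$. Let $\Omega=\prod_{j\notin K}S_j$ and $k=\sum_{j\notin K}d_j(d_j+1)$. We look for an equilibrium of the form $x\otimes\nu$, with $x\in X$ and $\nu\in\Delta(\Omega)$. The constraints of the players outside $K$ read $A(x)\nu\ge0$, where the matrix $A(x)$ has $k$ rows and is continuous in $x$. For each $x$ they describe the correlated equilibria of an EUT game, so they have a solution.

Fix $\epsilon>0$. Triangulate $X$ so finely that each entry of $A$ varies by at most $\epsilon$ on each simplex. For a simplex $\sigma$ of dimension $l$, pick $x_\sigma\in\sigma$ and put
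\[
P_\sigma=\{\nu\in\Delta(\Omega):A(x_\sigma)\nu\ge-l\epsilon\},\qquad
Q_\sigma=\{\nu\in P_\sigma:|\operatorname{supp}\nu|\le1+k+l\}.
\]
The set $P_\sigma$ is a nonempty polytope, and $Q_\sigma$ is a union of its faces. If $\sigma'$ is a proper face of $\sigma$, then $Q_{\sigma'}\subset Q_\sigma$. The smallest face of $P_\sigma$ containing a point $\nu$ has dimension at least $|\operatorname{supp}\nu|-1-k$. So $Q_\sigma$ contains all the faces of dimension at most $l$.

We construct a continuous map $\phi:X\to\Delta(\Omega)$ with $\phi(\sigma)\subset Q_\sigma$ for all $\sigma$, by the standard induction over skeleta. If $\sigma$ is a vertex, send it to a vertex of $P_\sigma$. If $\phi$ has been defined on the boundary of an $l$-simplex $\sigma$, it extends to a map $\sigma\to P_\sigma$ by convexity. All the cells of $P_\sigma$ outside $Q_\sigma$ have dimension greater than $l$, so the pair $(P_\sigma,Q_\sigma)$ is $l$-connected \citep[Corollary~4.12]{hatcher2002}. The extension can therefore be deformed into $Q_\sigma$ without being changed on the boundary of $\sigma$.

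By Kakutani's theorem there is $x\in X$ such that, for every $i\in K$, the distribution $x_i$ is supported on maximizers of $U_i(\cdot,x_{-i}\otimes\phi(x))$. Then $x\otimes\phi(x)$ satisfies \eqref{eq:ce} for the players in $K$. Moreover $A(x)\phi(x)\ge-(m+1)\epsilon$, and $\phi(x)$ has at most $1+k+m$ points in its support. Any limit point of these distributions as $\epsilon\to0$ is the required equilibrium.
\end{proof}

For $2\times\dots\times2$ games this bound is tight up to a factor linear in $n$. Suppose that $m$ of the players, with $1\le m<n$, share smooth weighting functions other than those of EUT, and that the rest are EUT players. Apply the construction in Proposition~\ref{prop:binary} to these $m$ players, adding an EUT player in the role of player $1$ if $m$ is odd (Remark~\ref{rem:variants}). Give each remaining player a strictly dominant strategy and no influence on the others. The only CPT correlated equilibrium then has at least $2^m$ points in its support. So, in the worst case over the payoffs, the smallest support of a CPT correlated equilibrium has size between
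\[
2^m\qquad\text{and}\qquad(2n-m+1)\,2^m .
\]

\section{Conclusions and future work}

With smooth probability weighting, arbitrarily many players can randomize in a unique correlated equilibrium. For regular equilibria, what remains of property (U) is a parity condition. Under EUT, property (U) needs no regularity assumption, and we do not know whether an irregular, completely mixed equilibrium can be the only CPT correlated equilibrium when $\sum_id_i$ is odd. For players with more than two strategies, our construction also leaves out the case in which $w^+(p)\le p\le w^-(p)$ for all $p$. Finally, under CPT a mediator can achieve more by sending signals other than recommendations \citep{phade2018}. It would be interesting to know whether such signals restore property (U).

\end{document}
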